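# One Observation per Period Can Identify a Stationary Density-Valued Autoregression and Its Innovation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series methods in Bayes Hilbert space begin by reconstructing each density from a large cross-sectional sample. We show that, for identification, serial dependence can take the place of sample size. We consider stationary AR($p$) processes with continuous kernels and continuous iid innovations. The innovations have all exponential moments, and their law has no parametric form. Suppose that the autoregressive roots are simple and multiplicatively independent, that the eigenvectors are complete, that the eigenfunctions include a bounded oscillating basis, and that countably many explicit quantities are nonzero. Then one draw per period identifies the mean, the autoregressive operators and the entire innovation law, among all such AR($p$) models meeting a first-order relevance condition. With two draws per period the oscillating basis is not needed. The spectral conditions hold for a dense set of operators. Given these, the nonvanishing conditions hold for a generic mean whenever the innovation covariance is positive definite. Without serial dependence, no fixed number of draws suffices. We also obtain a strongly consistent estimator on compact parameter sets. Unit roots are not covered.

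## 1 Introduction

Functional time series analysis treats a whole curve as one observation; Bosq (2000) is the standard account of the linear theory. When the curves are probability densities, a linear structure has to be chosen first. Chang et al. (2016) used that of $L^2$, and Beare (2017) showed that it cannot carry a stochastic trend. Seo (2017) moved the theory to the Bayes Hilbert space of Egozcue et al. (2006) and van den Boogaart et al. (2014). He described the stationary and integrated solutions of an AR($p$) equation in that space; see also Seo and Beare (2019).

The densities themselves are not data. What is recorded is a sample from each of them. Assumption (T2) in Seo (2017) bridges the gap by requiring the average error in the estimated log-densities to vanish. Seo et al. (2026) give conditions under which such errors are negligible for memory estimation. Nam and Seo (2025) allow additive errors that do not vanish, provided that they are uncorrelated with the signal at distant lags. With a fixed number of draws, however, the conditional mean of any estimate is a polynomial in the density. The error in the log-density then has a bias that moves with the signal.

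Work on small cross sections has concentrated on independent densities. Qiu et al. (2024) use a subset of well-sampled densities, and Steyer and Greven (2023) fit a finite dimensional Gaussian model. Some restriction is unavoidable there: a random distribution with $k$ possible values can require $2k-1$ draws for identification (Vandermeulen and Scott, 2019). Dependence is known to help in hidden Markov models. The results we know assume finitely many states (Allman et al., 2009; Gassiat et al., 2016), additive noise (Gassiat et al., 2020), or injectivity of operators that carry latent distributions to observed ones (Hu and Shum, 2012). Here the state is infinite dimensional, and the law of one draw reveals only the expected density.

Our main result, Theorem 4.1, is that one draw per period can nevertheless determine the whole law of a stationary AR($p$) process of densities. We assume continuous kernels and continuous innovations with all exponential moments. The true model must satisfy spectral conditions, (D) and (O) below, and a nonvanishing condition, (G). Its competitors need only satisfy a relevance condition, (V), which says that each autoregressive mode is correlated with the observed past. The roots, the eigenfunctions and the innovation law are all unknown. With two draws per period, (O) can be dropped.

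A second result shows that these conditions are widely met. Operators satisfying (D) and (O) are dense among stable operators with continuous kernels. Given (D), condition (G) holds for all means outside a negligible set, for *every* admissible innovation law with positive definite covariance. A third result gives strongly consistent estimation from a single time series, over any compact set of models satisfying (V).

The proof expands the dependence between distant observations in products of the roots. Each coefficient is an unknown scalar times a derivative of the expected density under Bayes perturbation. Those derivatives determine the law of the density, so the task is to remove the scalars. Perturbation consists of pointwise multiplication followed by renormalization. A rapidly oscillating perturbation is not affected by the renormalization to first order, and this fixes the scalars.

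Several ingredients have precedents. The expansion uses Appell polynomials (see Avram and Taqqu, 1987). Fox et al. (2012) identify random coefficient logit models through derivatives that are nonzero for generic intercepts. Allen and Rehbeck (2020) remove unknown factors using the symmetry of mixed partial derivatives. Both papers differentiate in observed covariates, which are absent here. Our use of products of oscillating inputs resembles the use of nonlinear wave interactions in inverse problems (Kurylev et al., 2018).

Section 2 sets up the model and Section 3 derives the expansion. Section 4 treats identification and Section 5 estimation. Two auxiliary lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 Bayes Hilbert space

Let $\lambda$ be the uniform measure on $K=[0,1]$. The centered log-ratio map $\operatorname{clr}f=\log f-\int\log f$ is an isometric isomorphism from the Bayes Hilbert space $B^2(\lambda)$ onto
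$$\mathcal H=\Big\{y\in L^2(\lambda):\int y=0\Big\}.$$
Our processes take values in $\mathcal C=\mathcal H\cap C(K)$, with the supremum norm $\|\cdot\|$. Spaces are complexified without change of notation. Derivatives are then extended multilinearly, and $\langle y,z\rangle=\int yz$ is always bilinear.

For $b,y\in C(K)$ put
$$g_b(y)=\frac{\int be^y}{\int e^y}.$$
If $f$ is a density and $s$ is complex with $\|s\|\le1/2$, then $|\int fe^s-1|\le e^{1/2}-1<1$. Hence $g_b$ extends holomorphically to the ball of radius $1/2$ about each real $y$, with a bound that does not depend on $y$. In particular, each derivative of $g_b$ is bounded.

### 2.2 AR($p$) processes in $B^2(\lambda)$

Fix $p\ge1$. The densities $f_t$ satisfy
$$\operatorname{clr}f_t=Y_t=m+U_t,\qquad U_t=A_1U_{t-1}+\dots+A_pU_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z.$$
A *model* is a tuple $\theta=(m,A_1,\dots,A_p,\nu)$, where $\nu$ is the law of $\varepsilon_t$.

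**Assumption (S).**

(i) $m\in\mathcal C$, and each $A_i$ is an integral operator on $\mathcal H$ with a continuous kernel.

(ii) The $\varepsilon_t$ are iid in $\mathcal C$ with mean zero, and $E\exp(c\|\varepsilon_t\|)<\infty$ for all $c>0$.

(iii) $A(z)=\operatorname{id}-\sum_iz^iA_i$ is invertible for $|z|\le1$.

Let $S_t=(U_t,\dots,U_{t-p+1})$, so that $S_t=\mathbf AS_{t-1}+(\varepsilon_t,0,\dots,0)$ for the companion operator $\mathbf A$. We number the components of a state $s$ as $s_0,\dots,s_{p-1}$.

The power $\mathbf A^p$ maps $\mathcal H^p$ compactly into $\mathcal C^p$. The nonzero spectrum of $\mathbf A$ is therefore the same on both spaces. It consists of eigenvalues of finite algebraic multiplicity, which can accumulate only at zero. We call them the *roots*, and write $\Pi_\zeta$ for the Riesz projection at a root $\zeta$.

By (iii), the spectral radius of $\mathbf A$ is less than one. The stationary solution is $U_t=\sum_k\Psi_k\varepsilon_{t-k}$, where $\sum_k\Psi_kz^k=A(z)^{-1}$ and the $\Psi_k$ decay geometrically. By Jensen's inequality, $\|U_t\|$ has all exponential moments. Thus $\|f_t\|\le e^{2\|Y_t\|}$ has all moments.

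### 2.3 Sampling and perturbation

Given all the densities, let $X_t,X_t^*$, $t\in\mathbb Z$, be independent, with $X_t$ and $X_t^*$ drawn from $f_t$. The *one-draw process* is $(X_t)$, and the *two-draw process* is $(X_t,X_t^*)$. The letter $F$ always denotes a bounded measurable function of $(X_t,t\le0)$.

**Example 2.1.** Take $w\in\mathcal C$ with $\|w\|=1$, and let $f_t=1+\xi_tw$ with $\xi_t$ iid in $[-1/2,1/2]$. This model satisfies (S) with all $A_i=0$. The law of $n$ draws per period depends only on the first $n$ moments of $\xi_t$. Without dynamics, therefore, no fixed $n$ identifies the model.

For $s\in C(K)$ let $f^s=f_0e^s/\int f_0e^s$, the Bayes perturbation of $f_0$ by $e^s$. Define
$$\mu(s)=Ef^s,\qquad P(s)(x,x')=E[f^s(x)f^s(x')],\qquad \Phi(s)=E\log\int f_0e^s .$$
These are analytic in $s$, with values in $C(K)$, $C(K^2)$ and $\mathbb R$. We identify kernels with integral operators. Differentiation gives
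$$D\Phi(s)[y]=\langle\mu(s),y\rangle,\qquad D\mu(s)[y]=y\mu(s)-P(s)y. \tag{2.1}$$
Write $\mu=\mu(0)$ and $P=P(0)$. They are the densities of $X_0$ and of $(X_0,X_0^*)$. The first two derivatives of $\mu(s)$ at zero are
$$My=\mu y-Py,$$
$$M_2(y,z)=M(yz)-yPz-zPy+2E\big[f_0\langle f_0,y\rangle\langle f_0,z\rangle\big]. \tag{2.2}$$

**Lemma 2.1.** *Under (S) the following hold.*

(a) *$M:\mathcal C\to\mathcal C$ is an isomorphism.*

(b) *The map $z\mapsto M_2(y,z)$ is bounded on $L^2(\lambda)$, with norm at most a constant times $\|y\|$.*

(c) *If $y_n$ and $z_n$ are bounded in $C(K)$ and tend weakly to zero in $L^2(\lambda)$, then $\|M_2(y_n,z_n)-M(y_nz_n)\|\to0$.*

*Proof.* On $C(K)$, $M$ is multiplication by a positive continuous function minus a compact operator. It is therefore Fredholm of index zero. For real $y$, $\langle My,y\rangle$ is the expected variance of $y$ under $f_0$, so the kernel consists of the constants. The range has codimension one and lies in $\mathcal C$, which proves (a).

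Part (b) is immediate from (2.2). For (c), dominated convergence gives $E[\|f_0\|\,|\langle f_0,y_n\rangle|]\to0$, and likewise for $z_n$. The last three terms of (2.2) thus vanish uniformly. ∎

## 3 Serial dependence in sampled density-valued processes

Let $\Gamma$ be the set of finite products of roots, allowing repetition and including the empty product $1$. Only finitely many members of $\Gamma$ exceed a given positive number in modulus.

A multi-index $\alpha$ is a finitely supported sequence of nonnegative integers. Its degree is $|\alpha|$, and $e_j$ is the $j$th unit multi-index.

**Assumption (D).**

(i) The roots $\rho_1,\rho_2,\dots$ are algebraically simple, and the products $\rho^\alpha=\prod_j\rho_j^{\alpha_j}$ are distinct for distinct $\alpha$.

(ii) The corresponding eigenvectors $\mathbf v_j$ span a dense subspace of $\mathcal H^p$.

Each eigenvector has the form $\mathbf v_j=(v_j,\rho_j^{-1}v_j,\dots,\rho_j^{1-p}v_j)$ with $0\ne v_j\in\mathcal C$. We call $v_j$ an *eigenfunction*. Under (D)-(i), define coordinates by $\Pi_{\rho_j}s=z_j(s)\mathbf v_j$, and Appell polynomials $W_\alpha$ by
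$$\frac{\exp\sum_jt_jz_j(s)}{E\exp\sum_jt_jz_j(S_0)}=\sum_\alpha\frac{t^\alpha}{\alpha!}W_\alpha(s).$$
The symbol $\partial^\alpha$ means differentiation $\alpha_j$ times along $\mathbf v_j$ for each $j$. For functions on $\mathcal C$, it means differentiation along the $v_j$. Note that $\partial^{e_j}W_\alpha=\alpha_jW_{\alpha-e_j}$.

**Proposition 3.1.** *Assume (S). Let $g$ be a smooth function on $\mathcal C^p$ whose derivatives of every order grow at most polynomially, and put $\varphi(s)=Eg(S_0+s)$. There are polynomials $\pi_\zeta$, zero for $\zeta\notin\Gamma$, such that*
$$E[Fg(S_h)]=\sum_{|\zeta|>r}\zeta^h\pi_\zeta(h)+O(r^h),\qquad h\to\infty, \tag{3.1}$$
*for each $r\in(0,1)$ that is not the modulus of a member of $\Gamma$. The left side determines these polynomials. Moreover:*

(a) *If $\zeta$ is a root and is not a product of two or more roots, then*
$$\zeta^h\pi_\zeta(h)=D\varphi(0)\big[\mathbf A^h\Pi_\zeta E(FS_0)\big],\qquad h\ge0.$$

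(b) *Under (D)-(i), $\pi_{\rho^\alpha}$ is the constant $E[FW_\alpha(S_0)]\,\partial^\alpha\varphi(0)/\alpha!$.*

*Proof.* Let $\Pi=\sum_{|\zeta|>r}\Pi_\zeta$, a real projection with finite dimensional range $V$, and let $Z=\Pi S_0$. Then $\|\mathbf A^h(\operatorname{id}-\Pi)\|=O(r^h)$. Choose $N\ge1$ so that the $(N+1)$th power of the spectral radius is less than $r$. Then $\|\mathbf A^h\|^{N+1}=O(r^h)$.

Write $S_h=R_h+\mathbf A^hS_0$. Here $R_h$ is independent of $(F,S_0)$, and its moments are bounded in $h$. With $\varphi_h(s)=Eg(R_h+s)$,
$$E[Fg(S_h)]=E[F\varphi_h(\mathbf A^hS_0)],\qquad D^k\varphi(0)=E\,D^k\varphi_h(\mathbf A^hS_0).$$
The derivatives of $\varphi_h$ have polynomial bounds that are uniform in $h$. Replacing $S_0$ by $Z$ on the right of either formula therefore costs $O(r^h)$.

Let $q_h$ be the Taylor polynomial of degree $N$ at zero of the restriction of $\varphi_h$ to $V$. Taylor's theorem gives
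$$E[Fg(S_h)]=E[Fq_h(\mathbf A^hZ)]+O(r^h)$$
and, as $k$-linear forms on $V$ with $k\le N$,
$$E\,D^kq_h(\mathbf A^hZ)=D^k\varphi(0)+O\big(r^h+\|\mathbf A^h\|^{N+1-k}\big).$$

Define symmetric tensors $\mathbf W_k(z)\in V^{\otimes k}$ by
$$\frac{e^{t\cdot z}}{Ee^{t\cdot Z}}=\sum_k\frac{t^{\otimes k}\cdot\mathbf W_k(z)}{k!}.$$
Multiplying by $Ee^{t\cdot Z}$ and comparing powers of $t$ shows that every polynomial $q$ on $V$ satisfies
$$q(z)=\sum_k\frac1{k!}\big(E\,D^kq(Z)\big)[\mathbf W_k(z)].$$
Apply this to $q(z)=q_h(\mathbf A^hz)$. The $k$th term carries a factor $(\mathbf A^h)^{\otimes k}$, so the preceding estimates yield
$$E[Fg(S_h)]=\sum_{k=0}^N\frac1{k!}D^k\varphi(0)\Big[(\mathbf A^h)^{\otimes k}E\big(F\mathbf W_k(Z)\big)\Big]+O(r^h). \tag{3.2}$$
By the Jordan decomposition on $V$, the $k$th term is a sum of polynomials in $h$ times $\zeta^h$, where $\zeta$ is a product of $k$ roots. Discarding those with $|\zeta|<r$ gives (3.1).

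A nonzero finite sum $\sum_{|\zeta|>r}\zeta^h\pi_\zeta(h)$ cannot be $O(r^h)$, since its generating function has a pole in the open disk of radius $1/r$. Hence the polynomials are unique and do not depend on $r$.

In case (a), only the term $k=1$ contributes, and $\mathbf W_1(Z)=Z$. In case (b), the $k$th term of (3.2) is
$$\sum_{|\alpha|=k}(\rho^\alpha)^h\,E[FW_\alpha(S_0)]\,\partial^\alpha\varphi(0)/\alpha!,$$
where $\alpha$ is supported on the roots exceeding $r$ in modulus. ∎

## 4 Identification of AR($p$) processes in $B^2(\lambda)$

### 4.1 The identification theorem

For a model satisfying (S) and (D)-(i), put
$$n_\alpha(F)=E[FW_\alpha(S_0)],\quad \mu_\alpha=\partial^\alpha\mu(0),\quad P_\alpha=\partial^\alpha P(0),\quad \Phi_\alpha=\partial^\alpha\Phi(0).$$
Differentiating (2.1) gives
$$\langle\mu_\alpha,v_j\rangle=\Phi_{\alpha+e_j},\qquad \mu_{\alpha+e_j}=v_j\mu_\alpha-P_\alpha v_j. \tag{4.1}$$

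The next two assumptions concern the true model.

**Assumption (G).** For each $\alpha$ there is an $F$ with $n_\alpha(F)\ne0$. Also, $\Phi_\alpha\ne0$ whenever $|\alpha|\ge2$.

**Assumption (O).** There is a set $J$ of indices such that, after rescaling, $(v_j,j\in J)$ is a Riesz basis of $\mathcal H$ with $\sup_{j\in J}\|v_j\|<\infty$. All but finitely many of these functions are real, and
$$\lim_{\delta\downarrow0}\ \limsup_{j\in J,\ j\to\infty}\lambda\{|v_j|\le\delta\}=0.$$

The cosine basis and the real Fourier basis have the properties in (O). By (4.1), Assumption (G) implies that $\mu_\alpha\neq0$ for all $\alpha$.

Competing models are subject only to (S) and the following first-order version of (G).

**Assumption (V).** For each root $\zeta$ there is an $F$ with $\Pi_\zeta E(FS_0)\ne0$.

**Theorem 4.1.** *Let $\theta$ satisfy (S), (D) and (G). Let $\theta'$ be an AR($p$) model satisfying (S) and (V). Then $\theta=\theta'$ in each of the following cases.*

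(a) *$\theta$ satisfies (O), and the one-draw processes have the same law.*

(b) *The two-draw processes have the same law.*

*Proof.* Primes mark quantities belonging to $\theta'$. For $b_0,\dots,b_{p-1}\in C(K)$ let
$$g(s)=\prod_{i=0}^{p-1}g_{b_i}(m+s_i), \tag{4.2}$$
with $m'$ in place of $m$ under $\theta'$. For $h\ge p$ we have $E[Fg(S_h)]=E[F\prod_ib_i(X_{h-i})]$. The two models therefore have the same polynomials $\pi_\zeta$. In case (b), the same is true for
$$g(s)=g_b(m+s_0)\,g_{b^*}(m+s_0). \tag{4.3}$$
Taking $b_0=b$ and all other $b_i=1$ in (4.2) gives $\varphi(s)=\langle\mu(s_0),b\rangle$. We use this choice in Step 1.

**Step 1. The companion operators are similar.**

Since $X_0$ has the same law in both models, $\mu=\mu'$. Define
$$B=(M')^{-1}M=\operatorname{id}+(M')^{-1}(P'-P). \tag{4.4}$$
The operator $P'-P$ maps $\mathcal H$ compactly into $\mathcal C$, so the last expression defines $B$ on $\mathcal H$. Any element of its kernel lies in $\mathcal C$, where $B$ is injective. By the Fredholm alternative, $B$ is invertible on $\mathcal H$. Let $\mathbf B$ act as $B$ on each component of $\mathcal H^p$.

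We claim that every root of $\theta'$ belongs to $\Gamma$, the set of products of roots of $\theta$. Otherwise choose a root $\zeta\notin\Gamma$ of $\theta'$ with maximal modulus. It is not a product of two or more roots of $\theta'$, because the factors would have larger modulus and so belong to $\Gamma$. Since $\pi_\zeta=0$ under $\theta$, Proposition 3.1(a) gives
$$M'\big((\mathbf A')^hx\big)_0=0\quad(h\ge0),\qquad x=\Pi'_\zeta E'(FS_0').$$
The components of $(\mathbf A')^{p-1}x$ are the vectors $((\mathbf A')^hx)_0$ with $h<p$. Hence $(\mathbf A')^{p-1}x=0$. As $\mathbf A'$ is invertible on the range of $\Pi'_\zeta$, we get $x=0$ for every $F$. This contradicts (V) and proves the claim.

By the claim and (D)-(i), no $\rho_j$ is a product of two or more roots of $\theta'$. Choose $F$ with $n_{e_j}(F)\ne0$. Under $\theta$, we have $\pi_{\rho_j}=n_{e_j}(F)\langle Mv_j,b\rangle$, which is nonzero for some $b$. So $\rho_j$ is a root of $\theta'$. With $x=\Pi'_{\rho_j}E'(FS_0')$, Proposition 3.1(a) gives
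$$\big((\mathbf A')^hx\big)_0=n_{e_j}(F)\,\rho_j^h\,Bv_j,\qquad h\ge0.$$
Thus $(\mathbf A')^hx=n_{e_j}(F)\rho_j^h\mathbf B\mathbf v_j$ for $h\ge p-1$. It follows that $\mathbf A'\mathbf B\mathbf v_j=\rho_j\mathbf B\mathbf v_j$, and (D)-(ii) gives
$$\mathbf A'=\mathbf B\mathbf A\mathbf B^{-1}. \tag{4.5}$$

**Step 2. The derivatives agree up to scalars.**

By (4.5), $\theta'$ satisfies (D), with the same roots as $\theta$ and with eigenfunctions $v_j'=Bv_j$. Proposition 3.1(b) now applies to both models and gives
$$n_\alpha(F)\,\partial^\alpha\varphi(0)=n'_\alpha(F)\,\partial'^\alpha\varphi'(0).$$
This holds for all $F$ and all $g$ in (4.2), and in case (b) also for $g$ in (4.3). By (G), the left side is nonzero for some $F$ and $g$. There are therefore nonzero scalars $c_\alpha$, not depending on $g$, such that
$$\partial^\alpha\varphi(0)=c_\alpha\,\partial'^\alpha\varphi'(0). \tag{4.6}$$
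In particular,
$$\mu_\alpha=c_\alpha\mu'_\alpha. \tag{4.7}$$
We have $c_0=1$. It remains to show that $B=\operatorname{id}$ and that every $c_\alpha$ equals one.

In case (b) this is quick. The two draws give $P=P'$, so $B=\operatorname{id}$. Applying (4.6) to (4.3) gives $P_\alpha=c_\alpha P'_\alpha$. Then (4.1) yields $\mu_{\alpha+e_j}=c_\alpha\mu'_{\alpha+e_j}$. Hence $c_{\alpha+e_j}=c_\alpha$, and all the scalars equal one.

Steps 3 and 4 reach the same conclusions in case (a).

**Step 3. One draw determines $P$.**

In this step $j$ and $l$ range over $J$. A Riesz basis tends weakly to zero, and an operator with a continuous kernel maps weakly null sequences to uniformly null ones. By (4.4),
$$\|By_n-y_n\|\to0\quad\text{if }y_n\in\mathcal C\text{ tends weakly to zero in }\mathcal H. \tag{4.8}$$
Write $c_{jl}=c_{e_j+e_l}$. In degree two, (4.7) reads
$$M_2(v_j,v_l)=c_{jl}\,M_2'(Bv_j,Bv_l). \tag{4.9}$$

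We first show that
$$c_{jl}\to1\quad\text{as }\min(j,l)\to\infty. \tag{4.10}$$
If not, then along some sequence with $\min(j,l)\to\infty$, the vector $(1,c_{jl})/(1+|c_{jl}|)$ converges to a limit $(a_1,a_2)$ with $a_1\ne a_2$. By (4.8), (4.9) and Lemma 2.1(c),
$$(a_1-a_2)\,\mu\,v_jv_l=(a_1P-a_2P')(v_jv_l)+o(1)$$
in the supremum norm. The operator on the right is compact on $C(K)$, and $\mu$ is bounded away from zero. Along a subsequence, therefore, $v_jv_l$ converges uniformly to a continuous function $w$.

By (O), there is a $\delta>0$ with $\lambda\{|v_j|>\delta\}>1/2$ for all large $j$. So $\|w\|\ge\delta^2$, and $|w|$ is bounded away from zero on some interval $I$. Since the $v_l$ are uniformly bounded, $|v_j|$ is eventually bounded below on $I$ by a fixed positive number. Being real and continuous, $v_j$ has constant sign there. This contradicts $\int_Iv_j\to0$ and proves (4.10).

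Now fix $a,b\in C(K)$, and expand
$$y_j=av_j-\int av_j=\sum_l\kappa_{jl}v_l$$
in $\mathcal H$. The sequence $y_j$ is uniformly bounded and weakly null. Hence $\sum_l|\kappa_{jl}|^2$ is bounded in $j$, and $\kappa_{jl}\to0$ for each fixed $l$. Put
$$t_{jl}=\langle M_2(v_j,v_l),b\rangle,\qquad t'_{jl}=\langle M_2'(Bv_j,Bv_l),b\rangle.$$
By Lemma 2.1(b) and the Riesz basis property, $\sum_l|t_{jl}|^2$ and $\sum_l|t'_{jl}|^2$ are bounded in $j$, and
$$\langle M_2(v_j,y_j)-M_2'(Bv_j,By_j),b\rangle=\sum_l\kappa_{jl}(t_{jl}-t'_{jl}). \tag{4.11}$$
For fixed $L$, the terms with $l\le L$ tend to zero as $j\to\infty$. By (4.9), $t_{jl}-t'_{jl}=(c_{jl}-1)t'_{jl}$. The Cauchy–Schwarz inequality thus bounds the rest of the sum by a constant times $\sup_{l>L}|c_{jl}-1|$. Letting $j\to\infty$ and then $L\to\infty$, we see from (4.10) that (4.11) tends to zero.

We also have $v_jy_j=av_j^2+o(1)$ uniformly. Applying (4.8) and Lemma 2.1(c) to the left side of (4.11), we obtain
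$$\langle(P'-P)(av_j^2),b\rangle\to0.$$
Choose a subsequence along which $v_j^2$ has a weak-$*$ limit $\omega$ in $L^\infty(\lambda)$. If $\lambda(I)>0$, then (O) gives a $\delta>0$ such that $\int_Iv_j^2\ge\delta^2\lambda(I)/2$ for large $j$. So $\omega>0$ almost everywhere. Since
$$\iint b(x)\,(P'-P)(x,x')\,\omega(x')\,a(x')\,dx'\,dx=0$$
for all continuous $a$ and $b$, we conclude that $P=P'$. Thus $B=\operatorname{id}$ and $v'_j=v_j$ for every $j$.

**Step 4. One draw determines the scalars.**

Let $|\beta|\ge2$ and $\beta_j>0$. Pairing (4.7) for $\alpha=\beta-e_j$ with $v_j$ gives
$$\Phi_\beta=c_{\beta-e_j}\Phi'_\beta.$$
Since $\Phi_\beta\ne0$, the number $c_{\beta-e_j}$ is the same for all $j$ with $\beta_j>0$. Any two multi-indices of equal degree are linked by moves that replace one index by another. Hence $c_\alpha$ depends only on $|\alpha|$, and we write it as $\bar c_{|\alpha|}$.

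Fix $\alpha$ of degree $k$. By (4.1) and (4.7),
$$\big(1-\bar c_{k+1}/\bar c_k\big)\,v_j\mu_\alpha=(P_\alpha-\bar c_{k+1}P'_\alpha)v_j.$$
Along the last subsequence of Step 3, the right side tends uniformly to zero. On the other hand,
$$\int|v_j\mu_\alpha|^2\to\int\omega|\mu_\alpha|^2>0.$$
Thus $\bar c_{k+1}=\bar c_k$, and all the scalars equal $\bar c_0=1$.

**Step 5. The derivatives determine the model.**

In both cases we now have $\mathbf A=\mathbf A'$. For $g$ as in (4.2), equation (4.6) shows that the forms $D^k\varphi(0)$ and $D^k\varphi'(0)$ agree on the span of the $\mathbf v_j$.

Each form is a finite sum of expectations of products of integrals against $f_0,\dots,f_{1-p}$. In each product, a given argument enters exactly one integral, and does so linearly. The form is therefore $L^2$-continuous in one argument when the others are fixed in $\mathcal C^p$. Using (D)-(ii) in one argument at a time, we find that the forms agree on all of $\mathcal C^p$.

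Since $\varphi(s)=E\prod_ig_{b_i}(Y_{-i}+s_i)$, Lemma 7.1 shows that $(Y_0,\dots,Y_{1-p})$ has the same law in both models. So $m=m'$, and $S_0$ has the same law in both. Finally, for each real continuous linear functional $\ell$ on $\mathcal C^p$,
$$Ee^{\ell(\varepsilon_0,0,\dots,0)}=\frac{Ee^{\ell(S_0)}}{Ee^{\ell(\mathbf AS_0)}}.$$
The right side is common to the two models, so $\nu=\nu'$. ∎

**Remark 4.1.** The theorem identifies the law of the process, not the realized densities. Under its assumptions, one draw per period determines the law of a survey with any number of draws per period.

### 4.2 The scope of the assumptions

Call a subset of $\mathcal C$ *negligible* if it lies in a meagre Borel set that is null for every Gaussian measure with full support in $\mathcal C$. A countable union of negligible sets is negligible.

**Proposition 4.1.**

(a) *Fix $A_1,\dots,A_p$ and $\nu$ as in (S), and suppose that the covariance operator $C_\varepsilon$ is positive definite on $\mathcal H$. Then (V) holds for all $m$ outside a negligible set. If (D)-(i) holds, the same is true of (G).*

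(b) *Any operators $A_1,\dots,A_p$ as in (S) can be approximated, uniformly in their kernels, by operators that also satisfy (D) and (O).*

*Proof.* (a) Call $F$ a *product* if $F=\prod_{i=0}^ka_i(X_{-i})$ with $a_i\in C(K)$. The process $S_t$ and the polynomials $W_\alpha$ do not involve $m$. By Section 2.1, the functions $m\mapsto\Phi_\alpha$ are real-analytic. So are the functions $m\mapsto E[Fq(S_0)]$, for products $F$ and polynomials $q$. There are countably many conditions to check. By Lemma 7.2, it suffices to show that each corresponds to such a function that is not identically zero.

*Assumption (V).* Let $\zeta$ be a root. Let $z\ne0$ be a continuous linear functional on $\mathcal H^p$ with $z\circ\mathbf A=\zeta z$, so that $z=z\circ\Pi_\zeta$. Write $z(y,0,\dots,0)=\langle\ell,y\rangle$ with $\ell\in\mathcal H$. The vectors $\mathbf A^k(y,0,\dots,0)$ with $k<p$ span $\mathcal H^p$, so $\ell\ne0$. Since $z(S_0)=\sum_k\zeta^k\langle\ell,\varepsilon_{-k}\rangle$,
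$$E[z(S_0)U_0]=\sum_k\zeta^k\Psi_kC_\varepsilon\ell=A(\zeta)^{-1}C_\varepsilon\ell\ne0.$$
The complex measure $E[z(S_0);\,U_0\in\cdot\,]$ is therefore nonzero. By Lemma 7.1, there is a $b\in C(K)$ such that
$$m\mapsto E[z(S_0)\,g_b(m+U_0)]\quad\text{is not identically zero.} \tag{4.12}$$
This gives (V) outside a negligible set, with $F=b(X_0)$.

*The first half of (G).* Call $\alpha$ *attained* if $m\mapsto n_\alpha(F)$ is not identically zero for some product $F$. Suppose that $\alpha$ is minimal, in the coordinatewise order, among the multi-indices that are not attained. Then $\alpha\ne0$. Fix $b\in C(K)$ and put
$$g(s)=g_b(m+s_0)W_\alpha(s),\qquad \psi_\beta(m)=E[g_b(m+U_0)W_\beta(S_0)].$$

Let $\gamma\le\alpha$ with $\gamma\ne\alpha$, and let the product $F$ attain $\gamma$. For $h\ge1$, stationarity gives $E[Fg(S_h)]=n_\alpha(\tilde F)$, where $\tilde F$ is $b(X_0)$ times $F$ lagged by $h$ periods. Since $\tilde F$ is a product, this vanishes for all $h$ and $m$.

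Proposition 3.1(b) then gives $n_\gamma(F)\partial^\gamma\varphi(0)=0$ for all $m$. The first factor is nonzero on a dense set and the second is continuous in $m$. So the second vanishes identically, and Leibniz's rule gives
$$\sum_{\kappa\le\gamma}\binom\gamma\kappa\frac{\alpha!}{(\alpha-\kappa)!}\,\partial^{\gamma-\kappa}\psi_{\alpha-\kappa}(m)=0.$$
Induction on $|\gamma|$ shows that $\psi_{\alpha-\gamma}\equiv0$ for all such $\gamma$. Choose $j$ with $\alpha_j>0$ and take $\gamma=\alpha-e_j$. Then $\psi_{e_j}\equiv0$ for every $b$. As $W_{e_j}=z_j$, this contradicts (4.12). Every $\alpha$ is therefore attained.

*The second half of (G).* Suppose that $|\alpha|\ge2$ and $\Phi_\alpha=0$ for all $m$. Then
$$E\Big[\partial^\alpha\log\int e^{U_0+s}\,d\sigma\Big]_{s=0}=0 \tag{4.13}$$
whenever $d\sigma$ is proportional to $e^m\,d\lambda$. The integrand is bounded and weakly continuous in the probability measure $\sigma$. So (4.13) holds for every probability measure on $K$.

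Choose $x_0,\dots,x_k\in K$ so that no $v_j$ with $\alpha_j>0$ is constant on these points. Write $\Delta_iy=y(x_i)-y(x_0)$, and take $\sigma$ proportional to $\delta_{x_0}+\sum_{i=1}^kt_i\delta_{x_i}$ with $t_i\ge0$. Then (4.13) becomes
$$E\Big[\partial^\alpha\log\Big(1+\sum_it_ie^{\Delta_i(U_0+s)}\Big)\Big]_{s=0}=0.$$
Differentiate $d_i$ times in each $t_i$ at $t=0$, as the exponential moments permit. For every nonzero vector $d$ of nonnegative integers, this gives
$$E\Big[e^{\sum_id_i\Delta_iU_0}\Big]\prod_j\Big(\sum_id_i\Delta_iv_j\Big)^{\alpha_j}=0.$$
The expectation is positive, and the product is a nonzero polynomial in $d$. This is a contradiction.

(b) Let $\chi_k(x)=\sqrt2\cos(\pi kx)$. By Fejér's theorem, we may approximate the kernels uniformly by kernels built from $\chi_1,\dots,\chi_N$. The resulting operators are described by $p$ real $N\times N$ matrices.

Let $\rho_1,\dots,\rho_{Np}$ be the eigenvalues of their companion matrix. For $\alpha\ne\beta$, the product of $\rho^\alpha-\rho^\beta$ over all orderings of the eigenvalues is a polynomial in the matrix entries. It is not the zero polynomial, because diagonal matrices can produce any real eigenvalues. An arbitrarily small perturbation thus makes the eigenvalues nonzero, with distinct products.

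For each $k>N$ in turn, choose $p$ small positive roots, avoiding the countably many values that would create a coincidence among products. Let the $A_i$ act on $\chi_k$ by the coefficients of the scalar AR($p$) equation with those roots. If the roots decrease fast enough, the added kernels are continuous and uniformly small.

The companion operator is block diagonal, and each block has a basis of eigenvectors. So (D) holds. For (O), choose $N$ eigenfunctions from the first block that span $\chi_1,\dots,\chi_N$, and add the $\chi_k$ with $k>N$. Finally, (S)-(iii) survives small perturbations. ∎

**Example 4.1.** Let $p=1$ and $A_1=\sum_jq_j^{-2}\,\chi_j\otimes\chi_j$, where $q_j$ is the $j$th prime. Unique factorization gives (D), and (O) holds. Let $\varepsilon_t=\sum_jj^{-2}\xi_{tj}\chi_j$, where the $\xi_{tj}$ are uniformly bounded, centered and uncorrelated across $j$, with positive variances. They may be discrete, skewed and dependent across $j$. For all $m$ outside a negligible set, one draw per period identifies $m$, $A_1$ and the joint law of $(\xi_{tj},j\ge1)$ among all AR(1) models satisfying (S) and (V).

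## 5 Statistical inference

We now observe a single series $X_1,\dots,X_T$. Measure the distance between two models by
$$\|m-m'\|+\sum_i\|A_i-A_i'\|_{\mathcal C\to\mathcal C}+\mathcal W_1(\nu,\nu'),$$
where $\mathcal W_1$ is the Wasserstein distance of order one on $\mathcal C$.

**Assumption (T).** $\Theta$ is a compact set of models satisfying (S) and (V). It contains the true model $\theta$, which satisfies (D), (G) and (O).

Enumerate the monomials in finitely many of $X_0,X_1,\dots$ as $w_1,w_2,\dots$. Let $\hat w_{i,T}$ be the average of the time shifts of $w_i$ available in the sample, or zero if there are none. Let $\hat\theta_T$ minimize
$$d_T(\vartheta)=\sum_i2^{-i}\,|\hat w_{i,T}-E_\vartheta w_i|,\qquad\vartheta\in\Theta.$$

**Proposition 5.1.** *Under (T), minimizers exist and $\hat\theta_T\to\theta$ almost surely. With two draws per period, and monomials in both draws, the same holds without (O).*

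*Proof.* Let $\vartheta_n\to\vartheta$ in $\Theta$. Some power of the limiting companion operator has norm less than one. Hence, for large $n$, the coefficients $\Psi_k$ obey a common geometric bound, and they converge for each $k$. Coupling the innovations makes $Y_t$ converge in mean. Each $E_\vartheta w_i$ is the expectation of a bounded Lipschitz function of finitely many $Y_t$, so it is continuous in $\vartheta$. Thus $d_T$ is continuous and has a minimizer.

The observations form a stationary function of an iid sequence, so they are ergodic. Therefore $d_T(\theta)\to0$ almost surely. Put
$$d(\vartheta)=\sum_i2^{-i}|E_\theta w_i-E_\vartheta w_i|.$$
Then $d(\hat\theta_T)\le d_T(\theta)+d_T(\hat\theta_T)\le2d_T(\theta)\to0$.

Moments determine distributions on a cube, so Theorem 4.1 shows that $d$ vanishes only at $\theta$. Continuity of $d$ and compactness of $\Theta$ give the result. The two-draw case uses Theorem 4.1(b) in the same way. ∎

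## 6 Concluding remarks

Under (S), (D), (G) and (O), one observation per period determines a stationary AR($p$) process in Bayes Hilbert space, including its infinite dimensional innovation law, among the models satisfying (S) and (V). Consistent estimation of the dynamics therefore need not pass through consistent estimation of any density.

The results have three limits. First, the argument needs the roots to lie inside the unit circle, and says nothing about integrated processes. Second, we obtain no rate of convergence. Since the proof reads high moments from exponentially small terms, we expect rates for the innovation law to be slow. Third, we do not know whether (O), (V) or the distinctness of products can be removed, although Example 2.1 shows that some condition on the dynamics is necessary.

## 7 Appendix

### 7.1 Useful lemmas

**Lemma 7.1.** *Let $\mathcal D$ be the linear span of the functions*
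$$y\mapsto D^kg_b(y)[y_1,\dots,y_k],\qquad k\ge0,\quad b\in C(K),\quad y_1,\dots,y_k\in\mathcal C.$$
*Let $n\ge1$. If a finite complex Borel measure on $\mathcal C^n$ annihilates every product $\prod_ih_i(s_i)$ with $h_i\in\mathcal D$, then it is zero.*

*Proof.* Adding a constant to $y$ does not change $g_b(y)$, so the directions $y_i$ may be taken in $C(K)$. We have $Dg_b[z]=g_{bz}-g_bg_z$. By induction,
$$D^kg_b[y_1,\dots,y_k]=(-1)^kk!\,g_bg_{y_1}\cdots g_{y_k}+Q_k,$$
where $Q_k$ is a polynomial of degree at most $k$ in the functions $g_a$, $a\in C(K)$. A second induction on the degree shows that $\mathcal D$ is the algebra generated by the $g_a$.

This algebra contains $g_1=1$ and consists of bounded continuous functions. Countably many of them separate the points of the Polish space $\mathcal C$, so they generate its Borel $\sigma$-field. The functional monotone class theorem completes the proof. ∎

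**Lemma 7.2.** *If $\psi:\mathcal C\to\mathbb C$ is real-analytic and not identically zero, then its zero set is negligible.*

*Proof.* The zero set is closed, and it has empty interior by the identity theorem.

Fix a Gaussian measure with full support. Choose a countable subset $Q$ of its Cameron–Martin space that is dense in $\mathcal C$. At each zero of $\psi$ there is a least $k\ge1$ with $D^k\psi\ne0$. The zero set is therefore covered by the countably many sets
$$\{\chi=0,\ D\chi[y]\ne0\},\qquad \chi=D^{k-1}\psi[y_1,\dots,y_{k-1}],\quad y,y_1,\dots,y_{k-1}\in Q.$$
Such a set meets each line parallel to $y$ in at most countably many points. The conditional distributions of the Gaussian measure on these lines are nondegenerate normal. Each of the sets is thus null. ∎
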